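# On the Metrics for Which Nearest Neighbor Regression Estimates Attain Their Pointwise $L_p$ Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ take values in a complete separable metric space $\Omega$, let $E|Y|^p<\infty$ for some $p\ge2$, and let $m(x)=E(Y\mid X=x)$ be Lipschitz. For two norms on $R^d$, Wei and Su proved that nearest neighbor estimates have $L_p$ error $O(n^{-1/(d+2)})$ at almost every $x$, for all such distributions. We ask which metrics allow this. Some estimate has this property if and only if the $d$-dimensional packing measure of $\Omega$ is $\sigma$-finite. For nearest neighbor estimates with nonrandom weights, the criterion is the same when $\Omega$ is $\sigma$-finite dimensional in the sense of Nagata and Preiss. In every other space it is the criterion for the slower rate $n^{-1/(d+2+2d/p)}$. This loss occurs for metrics on $R^d$ arbitrarily close to the Euclidean one. Under the packing condition, choosing the number of neighbors from $x$ and the covariates reduces the loss to a factor $(\log n)^\theta$, where $\theta=d/\{(d+2)\log_2(1+p/2)\}$. For such choices this factor is optimal over the class of these spaces.

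## 1. Introduction and the main results

Let $(\Omega,\rho)$ be a nonempty complete separable metric space, with closed balls $B(x,r)$. Fix real numbers $p\ge2$ and $d>0$. Call the distribution of $(X,Y)\in\Omega\times R$ *admissible* if $E|Y|^p<\infty$ and $m$ is Lipschitz. The distribution $\mu$ of $X$ is arbitrary.

Given an iid sample $(X_i,Y_i)$, $i\le n$, arrange it so that
$$\rho(X_{R_1},x)\le\cdots\le\rho(X_{R_n},x),$$
the smaller index coming first in a tie. A nonrandom probability vector $\{C_{ni}\}$ defines the nearest neighbor estimate
$$m_n(x)=\sum_{i=1}^nC_{ni}Y_{R_i}.\tag{1}$$
For any jointly measurable estimate, put $\Delta_n(x)=\{E|m_n(x)-m(x)|^p\}^{1/p}$. We say that the estimate *has rate* $\varepsilon_n$ if, for every admissible distribution,
$$\Delta_n(x)=O(\varepsilon_n)\quad\text{for }\mu\text{-almost every }x.$$
The constant may depend on $x$ and on the distribution.

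Following the consistency theorems of Stone [2] and Devroye [3], Wei and Su [1] obtained the rate $n^{-1/(d+2)}$ for the Euclidean and maximum norms on $R^d$. Their weights satisfy
$$(\mathrm I)\qquad k\asymp n^{2/(d+2)},\qquad C_{ni}\le c/k\ \ (i\le k),\qquad C_{ni}\le cn^{-1-1/(d+2)}\ \ (i>k).$$

In metric spaces, Kulkarni and Posner [4] bounded integrated errors by covering numbers, and Kpotufe [5] obtained pointwise rates under doubling assumptions. Consistency is studied in [7]–[10]. In particular, Pestov [9], completing the work of Preiss [6] and of Cérou and Guyader [7], showed that universal consistency of the nearest neighbor classifier is equivalent to condition (N) below. He also gave a metric on the line for which that classifier fails. We know of no earlier characterization of the spaces on which a given pointwise rate holds.

Two conditions on the space are involved.

A *packing* of $E\subset\Omega$ is a finite family of points $x_i\in E$ and radii $r_i>0$ with $\rho(x_i,x_j)>r_i+r_j$ for $i\ne j$. Let $P_0^d(E)$ be the limit, as $\delta\downarrow0$, of the supremum of $\sum r_i^d$ over packings with all $r_i\le\delta$.

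**(P$_d$)** $\Omega$ is a countable union of sets $E$ with $P_0^d(E)<\infty$.

This says that $d$-dimensional packing measure is $\sigma$-finite.

A *star* consists of a hub $z\in\Omega$ and at least two leaves $x_i$, with $\rho(x_i,z)<\rho(x_i,x_j)$ for all $i\ne j$. Its radius is $\max_i\rho(x_i,z)$. Call $E$ *finite dimensional* if, for some $s>0$, the stars with leaves in $E$ and radius less than $s$ have boundedly many leaves.

**(N)** $\Omega$ is a countable union of finite dimensional sets.

This is the $\sigma$-finite dimensionality of Nagata and Preiss. Both definitions use strict inequalities, so the sets in either condition may be replaced by their closures. Every norm on $R^d$ satisfies both conditions.

**Theorem 1.** *Some estimate has rate $n^{-1/(d+2)}$ if and only if* (P$_d$) *holds. In that case the rate is attained by averaging over $k\asymp n^{2/(d+2)}$ nearest neighbors in a suitable ultrametric, which depends only on $(\Omega,\rho)$ and $d$.*

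**Theorem 2.** *Put $d^*=d$ if* (N) *holds, and $d^*=d(1+2/p)$ otherwise.*

(i) *There are weights for which* (1) *has rate $n^{-1/(d^*+2)}$ if and only if* (P$_d$) *holds. Equal weights on $k\asymp n^{1-d/(d^*+2)}$ neighbors then suffice.*

(ii) *Weights satisfying* (I) *give rate $n^{-1/(d+2)}$ if and only if both* (P$_d$) *and* (N) *hold. If* (N) *fails and $p<d$, then for some admissible distribution they give $\limsup\Delta_n(x)=\infty$ on a set of positive $\mu$-measure.*

Thus a space of packing dimension $D$ has one of only two optimal exponents for (1), namely $1/(D+2)$ or $1/(D+2+2D/p)$. The second can be produced by a very small change of metric.

**Corollary.** *Let $d$ be a positive integer and $0<\eta<1$. There is a metric on $R^d$, invariant under Euclidean motions, with $\|x-y\|\le\rho(x,y)\le(1+\eta)\|x-y\|$, for which the largest $\gamma$ such that some estimate* (1) *has rate $n^{-\gamma}$ is $1/(d+2+2d/p)$.*

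Another example is the first Heisenberg group with the Korányi distance. There (P$_d$) holds exactly for $d\ge4$, and (N) fails (see [8]). For $p=2$ the best exponent for (1) is $1/10$, while $1/6$ is attainable by other estimates.

Most of the loss can be recovered without changing the metric. A *locally tuned average* is the mean of $Y_{R_1},\dots,Y_{R_k}$, where $k$ is any measurable function of $(x,X_1,\dots,X_n)$ with values in $\{1,\dots,n\}$. Put
$$\varepsilon_n^*=n^{-1/(d+2)}(\log n)^\theta,\qquad\theta=\frac{d}{(d+2)\log_2(1+p/2)}.$$

**Theorem 3.** (i) *One locally tuned average, defined in terms of $d$ and $p$ only, has rate $\varepsilon_n^*$ on every space satisfying* (P$_d$).

(ii) *For every positive sequence $\psi_n\to0$ there is a compact space satisfying* (P$_d$) *on which no locally tuned average has rate $\psi_n\varepsilon_n^*$.*

## 2. Proofs of the theorems

Five lemmas come first. The letters $c,C$ denote positive constants that do not depend on $n$. A *dyadic radius* is a number $2^{-j}$ with $j\ge0$ an integer.

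The three parts of Lemma 1 are known in substance; see [11], [13] and [6] respectively. Lemma 3 is close to the constructions of [12]. The stars in Lemma 5 are arranged in the manner of the counterexamples of [6] and [9].

**Lemma 1.** *Let $\nu$ be a finite measure on $\Omega$. The following hold for $\mu$-almost every $x$.*

(i) *Under* (P$_d$),
$$\liminf_{r\to0}r^{-d}\mu(B(x,r))>0.\tag{2}$$

(ii) *In every space, $\nu(B(x,r))/\mu(B(x,2r))$ is bounded over dyadic $r$.*

(iii) *Under* (N), $\nu^*(x):=\sup_{r>0}\nu(B(x,r))/\mu(B(x,r))<\infty$.

*Proof.* Suppose each point of a set $A$ is assigned a dyadic radius. Choose a maximal family with $\rho(x_i,x_j)>r_i+r_j$ among the points of radius $1$, extend it maximally among those of radius $1/2$, and so on. The resulting family is countable, the balls $B(x_i,r_i)$ are disjoint, and the balls $B(x_i,2r_i)$ cover $A$.

For (i), let $P_0^d(E)<\infty$ and let $A$ be the subset of $E$ where (2) fails. For any $\eta>0$, each $x\in A$ has arbitrarily small dyadic radii with $\mu(B(x,2r))\le\eta r^d$. Hence $\mu(A)\le\eta(P_0^d(E)+1)$, and $A$ is null.

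For (ii), the same selection shows that the set where the ratio exceeds $\lambda$ for some dyadic $r$ has measure at most $\nu(\Omega)/\lambda$.

For (iii), let $E$ be closed, and suppose its stars of radius less than $s$ have at most $M\ge1$ leaves. Let $O$ be the set of $x$ with $\nu(B(x,r))>\lambda\mu(B(x,r))$ for some $r<s$. For such $x$ and small $\eta$ we have $\nu(B(x,r))>\lambda\mu(B(x,r+2\eta))$. So the radius $r+\eta$ serves for every point of $B(x,\eta)$. Thus $O$ is open, and on a compact $K\subset O\cap E$ the radii may be taken from a finite set.

Repeatedly select an uncovered point of $K$ with the largest radius. This gives a finite cover of $K$ by balls, none of which contains the center of another. The centers of balls sharing a point form a star, so each point lies in at most $M$ balls. Therefore $\mu(K)\le M\nu(\Omega)/\lambda$. Inner regularity and $\lambda\to\infty$ settle the radii $r<s$. Larger radii cause no difficulty, since $\mu(B(x,s))>0$ almost everywhere. ∎

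From now on let
$$g(y)=E(|Y-m(X)|^p\mid X=y),\qquad d\nu=g\,d\mu.$$
Suppose the weights $W_i\ge0$ depend only on the covariates, with $\max W_i\le w$ and $\sum W_i\le C$. As in [1] and [3], the Marcinkiewicz–Zygmund and Jensen inequalities give
$$E\Big(\Big|\sum W_i(Y_i-m(X_i))\Big|^p\,\Big|\,X_1,\dots,X_n\Big)\le Cw^{p/2}\sum W_ig(X_i).\tag{3}$$
Also, let $G$ be an event determined by the covariates, with $P(G^c\mid X_i)\le Ce^{-n^c}$ for every $i$. Then
$$E\Big(1_{G^c}\Big|\sum W_i(Y_i-m(x))\Big|^p\Big)\le Cne^{-n^c}E|Y-m(x)|^p,\tag{4}$$
which is smaller than every power of $1/n$.

**Lemma 2.** *Let $k\asymp n^\kappa$ with $0<\kappa<1$, and let $C_{ni}\le c/k$ for $i\le k$. If $x$ satisfies* (2)*, then*
$$\Big\|\sum_{i\le k}C_{ni}(Y_{R_i}-m(x))\Big\|_p=O\Big((k/n)^{1/d}+k^{-1/2}\min\{\nu^*(x),n/k\}^{1/p}\Big).$$

*Proof.* By (2), some $r=O((k/n)^{1/d})$ satisfies $\mu(B(x,r))\ge2k/n$. Let $G$ be the event that this ball contains at least $k$ sample points. By Chernoff's bound, (4) applies. On $G$ we have $|m(X_{R_i})-m(x)|\le Cr$ for $i\le k$.

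By (3), it remains to bound $H=E\,k^{-1}\sum_{i\le k}g(X_{R_i})$. Clearly $H\le(n/k)\nu(\Omega)$.

Breaking ties by independent uniform labels $U_i$ gives the same distribution as breaking them by indices. Condition on the distance $t$ and the label $u$ of the $(k+1)$st neighbor. The first $k$ neighbors, taken in random order, are then iid. Their law is proportional to
$$(1-u)\mu|_{\{\rho(x,\cdot)<t\}}+u\mu|_{B(x,t)}.$$
An open ball is an increasing union of closed balls, so $H\le\nu^*(x)$. ∎

This proof uses neither completeness nor the Lipschitz condition away from $x$.

The next constructions use a simple observation. Suppose (P$_d$) fails. Delete from $\Omega$ every open set that is a countable union of sets with finite $P_0^d$. By the Lindelöf property, a nonempty closed set $F$ remains, and every nonempty relatively open subset of $F$ has infinite $P_0^d$. Likewise, if (N) fails, there is a nonempty closed $F$ in which no nonempty relatively open subset is finite dimensional.

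**Lemma 3.** *Suppose* (P$_d$) *fails. There are a probability measure $\mu$ on a compact set $K$, finite partitions $\mathcal V_l$ of $K$ for $l\ge1$, and numbers $r_V\le2^{-l}$, such that for $V\in\mathcal V_l$*
$$\operatorname{diam}V<r_V\le\operatorname{dist}(V,K\setminus V),\qquad0<\mu(V)\le(4^{-l}r_V)^d.$$

*Proof.* Start with one ball centered in $F$, of mass $1$. At stage $l$, for each current ball $B(y,t)$, take a packing of $F\cap B(y,t/2)$ with
$$r_i\le\min(t/4,2^{-l}),\qquad\sum r_i^d\ge2^d4^{ld}.$$
Replace $B(y,t)$ by the balls $B(x_i,r_i/8)$, dividing its mass in proportion to $r_i^d$. By completeness, these nested families define a compact set $K$ and a measure $\mu$. The sets $V=K\cap B(x_i,r_i/8)$, with $r_V=r_i/2$, have the stated properties. ∎

In this situation put $e_V=2^{-l-2}r_V$. For signs $\xi_V=\pm1$ define
$$m_\xi=\sum_l\sum_{V\in\mathcal V_l}\xi_Ve_V1_V.\tag{5}$$
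The $l$th inner sum is $2^{-l-1}$-Lipschitz on $K$. So $m_\xi$ is Lipschitz on $K$ and extends to a Lipschitz function on $\Omega$. Moreover
$$|m_\xi|\le\tfrac14\ \text{ on }K,\qquad e_V\ge2^{l-2}\mu(V)^{1/d}.\tag{6}$$

**Lemma 4.** *Let $\mu(K)>0$, and let each $\mathcal V_l$ be a finite disjoint Borel cover of $K$. Consider admissible distributions with marginal $\mu$, indexed measurably by signs $\xi_V$, $V\in\mathcal V_l$, $l\ge1$. Let $q_l\to\infty$ and $\min_{V\in\mathcal V_l}n_V\to\infty$.*

*Suppose that for all large $l$, all $V\in\mathcal V_l$, all $x\in V\cap K$ and every choice of the other signs, at least one value of $\xi_V$ gives $\Delta_{n_V}(x)\ge q_l\varepsilon_{n_V}$. Then the estimate does not have rate $\varepsilon_n$.*

*Proof.* Take the signs independent and symmetric. For each large $l$, the pairs $(\xi,x)$ satisfying the inequality have product measure at least $\mu(K)/2$. By Fatou's lemma, so do the pairs satisfying it for infinitely many $l$. Fubini's theorem now supplies a suitable $\xi$. ∎

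For arbitrary weights, let $\bar k=\bar k_n$ be the least $k$ with $\sum_{i\le k}C_{ni}\ge1/2$. By the Cauchy–Schwarz inequality,
$$\sum_{i\le\bar k}C_{ni}^2\ge1/(4\bar k).\tag{7}$$

**Lemma 5.** *Suppose* (N) *fails and $\gamma\ge0$. Suppose that, along some sequence of sample sizes,*
$$\bar k/n\to0,\qquad n^\gamma\bar k^{-1/2}(n/\bar k)^{1/p}\to\infty.$$
*Then some admissible distribution gives $\limsup n^\gamma\Delta_n(x)=\infty$ for the estimate* (1)*, on a set of positive $\mu$-measure.*

*Proof.* Start with one ball centered in $F$, of mass $1$, and put $n_0=1$. At stage $l$ there are $I$ disjoint balls centered in $F$. Choose $n=n_l>n_{l-1}$ from the given sequence so that, with $u=\bar k/n$,
$$16Iu\le\frac{2^{-l}}{100n_{l-1}},\qquad n^\gamma\bar k^{-1/2}A_l\ge l,\qquad\text{where }A_l=(2^lIu)^{-1/p}.$$
In each current ball $B(y,t)$ choose a star of radius less than $t/8$, with $100n$ leaves in $F\cap B(y,t/8)$. Place an additional atom of mass $16u$ at its hub $z$.

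Replace $B(y,t)$ by balls of radius $t'\le t/8$ around the leaves, dividing its mass equally among them. Take $t'$ so small that these balls are disjoint and miss $z$, and that every point of one of them is closer to $z$ than to any point of another. Such a point is also closer to $z$ than to any point outside $B(y,t)$.

The nested balls define a probability measure on a compact set $K$. The additional atoms have total mass at most $1$. Add them and normalize to obtain $\mu$. At the hubs of stage $l$ let $Y=\pm A_l$ with equal probabilities, and elsewhere let $Y=0$. Then $m=0$ and $E|Y|^p\le16\sum2^{-l}$.

Fix $x\in K$ and $n=n_l$. The new ball of stage $l$ that contains $x$ has measure at most $2/(100n)$, including all later hubs. So it contains no sample point with probability at least $0.98$. The corresponding hub has measure at least $8u$. By Chebyshev's inequality it is sampled at least $\bar k$ times with probability at least $5/6$.

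When both events occur, the first $\bar k$ neighbors all lie at this hub. By (7),
$$\Delta_n(x)^2\ge Em_n(x)^2\ge A_l^2/(8\bar k).$$
Hence $n^\gamma\Delta_n(x)\ge l/3$. ∎

### Proof of Theorem 1

*Necessity.* Suppose (P$_d$) fails. Take $\mu$ from Lemma 3, and let $Y\in\{-1,1\}$ have conditional mean (5).

Reversing $\xi_V$ changes the law of one observation by a $\chi^2$ divergence of at most $5\mu(V)e_V^2$. Take $n_V=\lceil1/(\mu(V)e_V^2)\rceil$. The two sample laws then have Kullback divergence at most $10$, so their overlap $\int\min(dP,dP')$ is at least $e^{-10}/2$ by [15, Lemma 2.6].

At $x\in V$ the two regression functions differ by $2e_V$. One of them therefore gives $\Delta_{n_V}(x)\ge ce_V$. By (6),
$$n_V^{1/(d+2)}e_V\ge\{e_V^d/\mu(V)\}^{1/(d+2)}\ge2^{(l-2)d/(d+2)}.$$
Lemma 4 applies.

*Sufficiency.* Partition $\Omega$ into countably many Borel sets $E$ with diameter at most $1$ and finite $P_0^d$. Each is totally bounded. We construct cells in $E$ in the manner of Christ [14].

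Let $Z_j$, $j\ge0$, be a maximal subset of $E$ with mutual distances greater than $8^{-j}$. Give each point of $Z_{j+1}$ a nearest point of $Z_j$ as its parent. Every branch $(z_j)$ of this tree converges, and its limit is within $\frac87\,8^{-j}$ of $z_j$. Every $x\in E$ is the limit of a branch, as one sees by applying König's lemma to the ancestors of the points of $Z_j$ nearest to $x$.

Assign to $x$ the lexicographically first such branch. For $z\in Z_j$, let $Q(z)$ consist of the points whose branch passes through $z$. These cells form nested partitions of $E$. They are Borel, because the limits of the branches through any given node form a compact set. Furthermore,
$$E\cap B(z,8^{-j}/4)\subset Q(z),\qquad\operatorname{diam}Q(z)\le3\cdot8^{-j}.$$
Indeed, the branch of a point on the left has $\rho(z_{j+1},z)\le(\frac17+\frac14)8^{-j}<8^{-j}/2$, so the parent of $z_{j+1}$ is $z$.

It follows that the centers of finitely many disjoint cells, with radii $8^{-j-1}$, form a packing of $E$. Fix $j_0$ large. The maximal cells among those with $j\ge j_0$ and $\mu(Q)\le\eta8^{-jd}$ are disjoint, so their total measure is at most $C\eta$. Hence the cell $Q_j(x)$ containing $x$ satisfies
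$$\inf_j8^{jd}\mu(Q_j(x))>0\quad\text{almost everywhere.}$$
Similarly, the maximal cells with $\nu(Q)>\lambda\mu(Q)$ have total measure at most $\nu(\Omega)/\lambda$. So $\sup_j\nu(Q_j(x))/\mu(Q_j(x))<\infty$ almost everywhere.

For distinct $x,y$ in the same set $E$, put $\rho'(x,y)=8^{-j}$, where $j$ is the last generation in which they share a cell. For points in different sets $E$, put $\rho'=2$. This is an ultrametric whose balls are the cells and $\Omega$, and $\rho\le3\rho'$ whenever $\rho'\le1$. Lemma 2, applied with $\rho'$ and $k\asymp n^{2/(d+2)}$, gives the rate. ∎

### Proof of Theorem 2

(i) Put $\gamma=1/(d^*+2)$ and $\kappa=1-d\gamma$. Then
$$\kappa/2=\gamma\ \text{ if (N) holds},\qquad\kappa/2-(1-\kappa)/p=\gamma\ \text{ otherwise}.\tag{8}$$
Sufficiency follows from Lemmas 1 and 2 with $k\asymp n^\kappa$.

Conversely, suppose some weights give rate $n^{-\gamma}$. We claim that
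$$\bar k_n\ge cn^\kappa.\tag{9}$$
If (N) holds, take $X$ constant and $Y$ a symmetric sign, and use (7). If (N) fails, (8) gives
$$n^\gamma\bar k^{-1/2}(n/\bar k)^{1/p}=(n^\kappa/\bar k)^{1/2+1/p},$$
and (9) follows from Lemma 5.

Suppose now that (P$_d$) fails. Take $\mu$ from Lemma 3 and $Y=m_\xi(X)$. For $V\in\mathcal V_l$ with $l$ large, let $n_V$ be the largest $n$ with $cn^{\kappa-1}\ge4\mu(V)$, where $c$ is the constant in (9). Then $n_V^\gamma\asymp\mu(V)^{-1/d}$.

By Markov's inequality, with probability at least $3/4$ fewer than $\bar k$ of the $n_V$ sample points lie in $V$. For $x\in V$ these points precede all others, so their total weight is less than $1/2$. On this event, reversing $\xi_V$ changes $m_n(x)-m(x)$ by at least $e_V$.

One of the two signs therefore gives $\Delta_{n_V}(x)\ge3e_V/8$. By (6), $n_V^\gamma e_V\ge c2^l$. Lemma 4 contradicts the assumed rate.

(ii) Under (I), the terms with $i>k$ contribute at most
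$$cn^{-1/(d+2)}\,n^{-1}\sum_i|Y_i-m(x)|$$
to the error. This has $L_p$ norm $O(n^{-1/(d+2)})$, so Lemmas 1 and 2 prove sufficiency.

The necessity of (P$_d$) is contained in Theorem 1. Finally, (I) implies $\bar k\le k$ for large $n$, whence
$$\bar k^{-1/2}(n/\bar k)^{1/p}\ge cn^{(d/p-1)/(d+2)}.$$
If (N) fails, apply Lemma 5 with $\gamma=1/(d+2)$. When $p<d$, apply it also with $\gamma=0$. ∎

### Proof of the Corollary

Put $t_1=1$, $h_j=\eta2^{-j-2}t_j$, $t_{j+1}=h_j/2$ and $S=\bigcup_j[t_j-h_j,t_j]$. Define
$$w(t)=1+\int_t^\infty\frac{2\cdot1_S(s)}s\,ds,\qquad f(t)=tw(t),\qquad\rho(x,y)=f(\|x-y\|).$$
The function $w$ is nonincreasing, with $1\le w\le1+\eta$. Also $f'=w-2\cdot1_S\ge-1$ almost everywhere, and $f$ strictly decreases on each interval of $S$.

Let $a\ge b$ and $t$ be the sides of a Euclidean triangle. If $t\ge a$, then $f(t)\le(a+b)w(t)\le f(a)+f(b)$. If $t<a$, then $f(t)\le f(a)+a-t\le f(a)+f(b)$. So $\rho$ is a metric.

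For $j<i$ we have $f(t_j-t_i)>f(t_j)>f(t_i)$. Hence the points $t_je$, with $e$ a fixed unit vector, are the leaves of an infinite star with hub $0$. By translation, no nonempty open set is finite dimensional. Baire's theorem then shows that (N) fails.

Volume comparison gives (P$_d$). Lemma 1(i), applied to the uniform distribution on a cube, excludes (P$_{d'}$) for $d'<d$. Now use Theorem 2(i). ∎

### Proof of Theorem 3

Write $\beta=1+p/2$.

(i) Let $J=\lceil\log\log n/\log\beta\rceil$. Let $r_0$ be the largest dyadic radius not exceeding $(4^Jn)^{-1/(d+2)}$. Put $r_j=2^jr_0$ and $\varepsilon=r_J$. Then
$$\varepsilon\asymp\varepsilon_n^*,\qquad nr_0^d\varepsilon^2\asymp1.$$
Let $T_j$ be the number of sample points in $B(x,r_j)$. Choose $\hat\jmath$ to minimize
$$2^jT_{j+1}T_j^{-\beta},\qquad0\le j<J,$$
and take $k=T_{\hat\jmath}$. If $T_0=0$, take $k=1$.

Fix $x$ satisfying Lemma 1(i) and (ii). Put
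$$a_j=\mu(B(x,r_j)),\qquad b_j=na_j\varepsilon^2,\qquad s_j=2^jb_{j+1}b_j^{-\beta}.$$
For large $n$ we have $b_0\ge c$. We claim that $\min_{j<J}s_j\le A$ for a constant $A\ge1$. Otherwise
$$\log b_{j+1}>\beta\log b_j+\log A-j\log2\qquad(0\le j<J).$$
Divide by $\beta^{j+1}$ and sum. Since $\beta\ge2$, we obtain
$$\beta^{-J}\log b_J>\log c+\beta^{-1}\log A-1.$$
For large $A$ the right side exceeds $2$. This gives $b_J>n^2$, which is impossible.

Let $G$ be the event that $na_j/2\le T_j\le2na_j$ for all $j\le J$. Since $na_0\ge c\varepsilon^{-2}$, (4) applies. On $G$ the quantity being minimized is within a constant factor of $s_j\varepsilon^p$. So $\hat\jmath$ lies in the nonrandom set $\mathcal J=\{j<J:s_j\le CA\}$.

On $G$ the conditional bias is $O(\varepsilon)$. By (3) and Lemma 1(ii), the contribution of the noise on $G$ to $\Delta_n(x)^p$ is at most
$$C\sum_{j\in\mathcal J}(na_j)^{-\beta}n\nu(B(x,r_j))\le C\sum_{j\in\mathcal J}(na_j)^{-\beta}na_{j+1}=C\varepsilon^p\sum_{j\in\mathcal J}2^{-j}s_j=O(\varepsilon^p).$$

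(ii) *The space.* We build a rooted tree in blocks $l=1,2,\dots$. Block $l$ has $J=J_l\ge2$ levels, where $J_l$ will be chosen large after the earlier blocks are fixed. Within block $l$ put
$$b_0=1,\qquad N_j=\lceil2^{l+j+d+1}b_j^{p/2}\rceil,\qquad b_{j+1}=N_jb_j.$$
Then
$$b_j\ge2^{jd+j(j-1)/2},\qquad\log b_j\le C_l\beta^j.\tag{10}$$
Here and below, $c_l$ and $C_l$ do not depend on $J_l$.

A node of level $j\ge1$ has $N_{j-1}$ children of level $j-1$. The nodes of level $0$ are the top nodes of the next block, and the root is the top node of block $1$. Call the infinite branches *ends*, and let $\lambda$ be the uniform probability measure on them. The ends below a node of level $j$ have mass $ab_j$, where $a=a_l=a_{l-1}/b_J$ and $a_0=1$.

For each node $v$ of level $j\ge1$, adjoin a hub $z_v$. Join it to every end below $v$ by an edge of length
$$\delta_j=2^{j(1-1/J)}a^{1/d}.$$
Thus $\delta_{j-1}<\delta_j<2\delta_{j-1}$ for $2\le j\le J$. By (10), for large $J_l$ the lengths decrease strictly to zero with depth in the tree. Let $\Omega$ consist of the ends and hubs, with the shortest path metric.

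Let $S_v$ consist of the ends below $v$ and the hubs at or below $v$. A path can leave $S_v$ only along an edge to the hub of a strict ancestor of $v$. Also, the diameter of $S_v$ is at most four times the edge length at $v$. Hence distinct points have positive distance, and $\Omega$ is compact by König's lemma.

Let $x$ be an end and let $r$ be small. For some block and some $0\le j<J$, we have $r<2\delta_{j+1}$, and $B(x,r)$ contains all ends below the level $j$ ancestor of $x$. So
$$\lambda(B(x,r))\ge ab_j\ge2^{jd}a\ge4^{-d}r^d.$$
The set of ends therefore has $P_0^d\le4^d$. The hubs are countable, so (P$_d$) holds.

*The distributions.* Give each hub of level $j$ the mass $ab_{j-1}$, add $\lambda$, and normalize to obtain $\mu$. The sum of $1/N_j$ over all blocks and levels is at most $1$. So for $v$ of level $j$,
$$\mu(S_v)\le2ab_j\quad(j\ge0),\qquad\tfrac12ab_{j-1}\le\mu\{z_v\}\le ab_{j-1}\quad(j\ge1).$$
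Put $e_l=2^{-l}\delta_J$, and let $\mathcal V_l$ consist of the sets $S_v$ at level $J-1$ of block $l$. Each is at distance at least $\delta_J$ from its complement. Therefore
$$m_\xi=\sum_l\sum_{V\in\mathcal V_l}\xi_Ve_l1_V$$
is bounded and Lipschitz.

Let $Y=m_\xi(X)\pm A(X)$ with an independent symmetric sign, where $A=1$ at the ends and $A=b_{j-1}^{1/2}$ at hubs of level $j$. Then
$$EA(X)^p\le1+\sum_{l,j}b_j^{p/2}/N_j\le2,$$
so these distributions are admissible.

Take $n=n_l=\lceil1/(ae_l^2)\rceil$. By (10),
$$ne_l^{d+2}\ge c_l2^{Jd},\qquad\log n\le C_l\beta^J.$$
Thus $e_l\ge c_l\varepsilon_n^*$. Since $n\to\infty$ as $J\to\infty$, we may choose $J_l$ so large that
$$e_l\ge l\,\psi_n\varepsilon_n^*.\tag{11}$$

*The error.* Fix an end $x$, with ancestors $v_j$ and their hubs $z_j$ in block $l$. Let $2\le j\le J$. A path from $x$ that leaves $S_{v_{j-2}}$ and continues beyond an ancestral hub has length at least $2\delta_{j-1}>\delta_j$. Therefore
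$$B(x,\delta_j)\setminus\{z_j\}\subset S_{v_{j-2}}\cup\{z_{j-1}\},$$
and this set has measure at most $3ab_{j-2}$.

By (10), $na$ grows faster than exponentially in $J$. So for large $J_l$, Chernoff's bound shows that with probability at least $1/2$ all of the following hold:

- for each $2\le j\le J$, at most $6nab_{j-2}$ sample points lie in $B(x,\delta_j)\setminus\{z_j\}$;
- for each $2\le j\le J$, at least $nab_{j-1}/4$ sample points lie at $z_j$;
- at most $4nab_{J-1}$ sample points lie in $V=S_{v_{J-1}}$.

Condition on covariates with these properties. The number $k$ is then fixed, and there are three cases.

If $k\le12na$, the conditional variance is at least $1/k\ge1/(12na)$.

If $12nab_{j-2}<k\le12nab_{j-1}$ for some $2\le j\le J$, at least $k/48$ of the first $k$ neighbors lie at $z_j$. The conditional variance is at least $b_{j-1}/(48k)\ge1/(576na)$.

If $k>12nab_{J-1}$, the set $V$ carries weight at most $1/3$. Reversing $\xi_V$ then changes the conditional bias by at least $4e_l/3$.

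Since $1/(na)\ge e_l^2/2$, in every case the conditional mean square error, averaged over the two values of $\xi_V$, is at least $ce_l^2$, with $c$ an absolute constant. One of the two values therefore gives $\Delta_n(x)\ge ce_l$. By (11) and Lemma 4, with $K$ the set of ends, the estimate does not have rate $\psi_n\varepsilon_n^*$. ∎
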